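# Using Random Subspaces to Update the Center After the Addition of Sparse Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a convex set in $[-1,1]^n$ contains a ball of radius $\epsilon$, and that its separation oracle returns cuts with at most $k$ nonzero coefficients. Let $L=\log(n/\epsilon)$. The best published cutting plane methods find a point of the set with $O(nL)$ oracle calls and $O(n^3L)$ arithmetic operations. We show that sparsity reduces the second bound at no cost in the first. Our randomized method needs $O(nL)$ calls and $O(k^3n^{2.43}L)$ operations, both in expectation. A second implementation needs $O((n^{2.53}+kn^2\log^2 n)L)$ operations, which is subcubic for $k\le n^{1-c}$ with any fixed $c>0$. The cuts may have arbitrary real coefficients and may depend on all earlier queries. Operations are counted in exact real arithmetic, and we make no claim about bit complexity.

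Key words: Cutting plane, sparse cuts, analytic center, random subspace, convex feasibility.

AMS subject classification: Primary 90C25. Secondary 90C60, 65F50.

## 1 Introduction

This paper is concerned with the amount of arithmetic that a cutting plane method must perform between calls to its oracle. The setting is the *convex feasibility problem* (Ref. 1). We seek a point in a convex set $C\subseteq[-1,1]^n$ that contains a ball of radius $\epsilon$. Given a test point, an *oracle* either confirms that it lies in $C$ or returns a cut separating it from $C$. We write $L=\log(n/\epsilon)$.

Interior point methods solve this problem with few calls. The volumetric method of Ref. 2 needs $O(nL)$ of them, and the analytic center method of Ref. 3 needs $O(nL^2)$. Following Ref. 4, Jiang *et al.* (Ref. 5) obtained $O(nL)$ calls and $O(n^3L)$ operations. They conjectured that the operation count is optimal, and mentioned sparsity as a conceivable way around it. Obozov and Gasnikov (Ref. 6) recently attained the same bounds deterministically. They also propose a matching lower bound for deterministic methods when $L\ge n$, using dense cuts.

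The cost of restarting after cuts are added is studied in Refs. 7, 8, and 9, where it is measured in Newton steps. Mitchell and Ramaswamy (Ref. 9) remark that the cuts met in combinatorial optimization are usually sparse, and that well chosen sparse cuts ease the linear algebra in practice (see also Ref. 10). For example, the triangle inequalities of the max cut and linear ordering problems have three nonzeros. It is natural to ask whether sparsity also helps in the worst case. The difficulty is that the restart direction for a cut $w$ is $H^{-1}w$, where $H$ is the current Hessian, and $H^{-1}$ is generally dense even when every cut is sparse.

We show that sparsity does help. If each cut has at most $k$ nonzeros, a randomized method finds a point of $C$ with an expected $O(nL)$ calls. We give three implementations.

| Test point | Linear algebra | Expected operations | Result |
|---|---|---|---|
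| exact center | low rank updates | $O((n^{2.53}+kn^2\log^2n)L)$ | Theorem 5.1 |
| in a random subspace | low rank updates | $O(k^3n^{2.49}L)$ | Theorem 5.2 |
| in a random subspace | also block Krylov solvers | $O(k^3n^{2.43}L)$ | Theorem 6.2 |

We know of no published bound with an exponent below three, even for $k=3$. The number of calls is optimal for $\epsilon\le 1/n$, since the classical lower bound (Ref. 11) already holds with $k=1$. Nothing is assumed about the sparsity pattern or the conditioning of the cuts. On the other hand, all three bounds use fast matrix multiplication and exact real arithmetic.

The exponent $2.53$ comes from computing one column of a changing inverse at each iteration (Refs. 12, 13). For general matrices, the conditional lower bounds of Ref. 13 indicate that this approach cannot go below $2.5$. We therefore avoid computing the center at most iterations. We calculate only the coordinates that occur in recent cuts, and call the oracle at a point of a random subspace that agrees with the center on those coordinates. This point may be far from the center, and the oracle may learn the subspace. Nevertheless, we prove that nearly all the cuts it returns are almost central.

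Several ingredients are borrowed. Shifted cuts, reference slacks, and the determinant argument go back to Ref. 3. A potential function that pays for corrections to the reference slacks is also used in Ref. 6. The hyperbolic cosine potential is taken from Ref. 14, and randomized approximations to interior point steps appear in Refs. 14 and 15. Moving in the span of Gaussian samples is the idea of the ensemble Kalman filter (Ref. 16). The block Krylov solver is that of Ref. 17. The new steps are the displacement bound and the analysis of adaptively chosen cuts in §4, together with the simple center of §3 that makes them applicable.

Notation and standard results are collected in §2. In §3 we present the cutting plane method and bound its number of calls. The random subspace update is developed in §4. We count operations in §5, improve the count in §6, and conclude in §7.

## 2 Preliminaries

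Throughout, $C\subseteq[-1,1]^n$ is convex and contains a Euclidean ball of radius $\epsilon$. At a point $\tilde x\notin C$, the oracle returns a vector $w\neq0$ with at most $k$ nonzeros such that

$$w^Ty\ge w^T\tilde x\quad\text{for all } y\in C. \tag{1}$$

It may choose $w$ using all the queries made so far, but it does not see our random numbers. If it returns several such cuts, we use any one of them. Real arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian random numbers have unit cost. Work inside the oracle is not counted. We assume that $n$ exceeds a sufficiently large absolute constant. Logarithms are natural, and parameters that must be integers are rounded up.

Let $\mathcal M(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Write $\mathcal M(n,n^\tau,n)=n^{\omega(\tau)+o(1)}$ and $\omega=\omega(1)$. The exponent $\omega(\tau)$ is convex in $\tau$ and does not depend on the order of the three dimensions.

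**Theorem 2.1** *(Ref. 18.) We have $\omega(0.32)=2$, $\omega(0.5)<2.043$, $\omega(0.6)<2.0927$, $\omega(0.7)<2.1531$, $\omega(0.8)<2.221$, and $\omega<2.3716$.*

Splitting the first dimension into pieces of length $t\le n$ gives

$$\mathcal M(n,t,t^\tau)\le n^{1+o(1)}\,t^{\omega(\tau)-1}. \tag{2}$$

If $H$ and $H+B^T\Gamma B$ are symmetric positive definite, the Woodbury formula states that

$$(H+B^T\Gamma B)^{-1}=H^{-1}-Y\Theta Y^T,\qquad Y=H^{-1}B^T,\quad \Theta=(I+\Gamma BY)^{-1}\Gamma . \tag{3}$$

Our method maintains a system of $m$ slack functions $s_i(y)=a_i^Ty-b_i$, which we call *rows*. The matrix $A$ with rows $a_i^T$ has rank $n$. We define

$$H:=A^TA,\qquad P:=AH^{-1}A^T,\qquad \|w\|_{H^{-1}}:=\sqrt{w^TH^{-1}w}.$$

The vector of ones is denoted by $\mathbf 1$, and the $i$th unit vector by $e_i$. We need two results on random matrices.

**Lemma 2.1** *(Ref. 19.) Let $X$ be $p\times r$ with $p\le r$ and independent $N(0,1/r)$ entries. With probability at least $1-2\exp(-u^2/2)$, its singular values are all within $(\sqrt p+u)/\sqrt r$ of one.*

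**Lemma 2.2** *(Refs. 20, 21.) Draw $M$ indices independently, choosing $i$ with probability $P_{ii}/n$. With probability at least $1-n\exp(-M/(8n))$, the sum of $a_ia_i^T/P_{ii}$ over the draws is $\succeq (M/2n)H$.*

## 3 Selective Rescaling

We work with a quadratic substitute for the logarithmic barrier. Let

$$\phi(s):=\tfrac14(s-3)^2-1 .$$

This function has the same value and slope as $-\log s$ at $s=1$, but half the curvature. The *center* of the system is the minimizer of $\sum_i\phi(s_i(y))$, namely

$$x:=H^{-1}g,\qquad g:=A^T(b+3\cdot\mathbf 1).$$

It satisfies

$$\sum_i(3-s_i(x))\,a_i=0. \tag{4}$$

If every $s_i(x)$ equals one, then $x$ is the analytic center. We keep the slacks near one by rescaling selected rows. The parameters are

$$\theta=\frac1{100},\quad \beta=\frac\theta4,\quad \lambda=\frac{12\log n}{\theta},\quad h=\frac1{30\lambda},\quad M=16n\log n,\quad N=\frac{12M}{\beta^2}.$$

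The method runs in phases. Each phase starts from a *frame*. This is a point $z$ together with at most $M$ vectors $f$ that span $\mathbb R^n$, have at most $k$ nonzeros each, and satisfy

$$|f^T(y-z)|\le \tfrac12\quad\text{for all } y\in C.$$

The *determinant* of the frame is $\det(2\sum ff^T)$. The first frame consists of $z=0$ and the vectors $e_j/2$.

**Selective Rescaling Procedure**

**Step 0:** Create the two rows $1\pm f^T(y-z)$ for each $f$ in the frame. The center is then $z$.

**Step 1:** Obtain estimates $\hat s_i$ of the slacks $s_i(x)$. Let $\mathcal B=\{i:|\hat s_i-1|>\theta\}$. If $\mathcal B$ is empty, go to Step 3.

**Step 2 (rescale):** Draw $i\in\mathcal B$ with probability proportional to $\exp(\lambda|\hat s_i-1|)$. Multiply row $i$ by $\exp(-\xi)$, where $\xi=h\,\mathrm{sign}(\hat s_i-1)$. Go to Step Check.

**Step 3 (cut):** Obtain a test point $\tilde x$ and call the oracle. If $\tilde x\in C$, the problem is solved. Otherwise set $a=\beta w/\|w\|_{H^{-1}}$. If

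$$a^T(\tilde x-x)\ge-\beta^2, \tag{5}$$

add the row $1+a^T(y-x)$. If not, *discard* the cut.

**Step Check:** If $N$ cuts have been added, STOP with the phase *complete*. Otherwise, if $N/h$ iterations have been performed or more than $2N$ cuts have been discarded, STOP with the phase *abandoned*. Else go to Step 1.

An *iteration* is one pass from Step 1 to Step Check. The quantities $a$ and $a^Tx$ in Step 3 will always be computed exactly. The number of rows is at most $2M+N=O(n\log n)$, and the number of iterations is $O(n\log^2n)$. Both are at most $n^2$.

Let $s_i^\circ$ denote row $i$ as it was created, and write $s_i=\exp(-\sigma_i)s_i^\circ$. For every $y\in C$, the definition of a frame, (1), and (5) give

$$s_i^\circ(y)\ge\tfrac12\ \text{ for frame rows},\qquad s_i^\circ(y)\ge1-\beta^2\ \text{ for added rows}. \tag{6}$$

Set $d_i:=s_i(x)-1$. We say that the system is *centered* if $\|d\|_\infty\le3\theta$, and that the estimates are *accurate* if $|\hat s_i-s_i(x)|\le h$ for all $i$. Our potential function is

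$$\Phi:=\sum_i\big(\phi(s_i(x))-\sigma_i\big).$$

It equals zero after Step 0.

**Lemma 3.1** *Suppose that the system is centered at the start of an iteration.*

*(i) Adding a cut decreases $\Phi$ by at most $\beta^2$. It changes each old $d_i$ by at most $\theta/2$, and the new row has $|d_i|\le\theta/2$.*

*(ii) Rescaling row $i$ changes $d$ by $-\xi(\kappa_ie_i+\kappa_i'Pe_i)$, where $\kappa_i,\kappa_i'\in[0.9,1.1]$. If the estimates are accurate, it increases $\Phi$ by at least $\theta h/5$.*

*(iii) In either case $\Phi$ changes by at most one.*

**Proof:** (i) The new center minimizes $(y-x)^TH(y-x)+(a^T(y-x)-2)^2$. The minimizer is $x+2H^{-1}a/(1+\beta^2)$ and the minimum is $4/(1+\beta^2)$. Hence $\Phi$ changes by $1/(1+\beta^2)-1$. The bounds on $d$ follow from $\|a_i\|_{H^{-1}}\le1$ and $\|a\|_{H^{-1}}=\beta$.

(ii) Put $s=s_i(x)$ and $c=\exp(-\xi)$. After rescaling, the gradient of $\frac12\sum_j(s_j-3)^2$ at the old center is $\gamma a_i$, where

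$$\gamma=c(cs-3)-(s-3)=\xi(3-2s)+O(h^2).$$

The center therefore moves by $-\gamma'H^{-1}a_i$, where $\gamma'=\gamma/(1+(c^2-1)P_{ii})$. This gives the stated formula with

$$\kappa_i=\frac{1-c}{\xi}(s-\gamma'P_{ii})=s+O(h),\qquad \kappa_i'=\frac{\gamma'}{\xi}=3-2s+O(h).$$

With $x$ held fixed, $\Phi$ changes by

$$\phi(cs)-\phi(s)-\xi=\tfrac12\xi(s-1)(2-s)+O(h^2).$$

Moving to the new center loses $O(\gamma^2)=O(h^2)$. If the estimates are accurate, then $s-1$ has the sign of $\xi$ and $\theta/2\le|s-1|\le3\theta$. The increase is thus at least $0.24\,\theta h-O(h^2)\ge\theta h/5$.

Part (iii) follows from these calculations. $\square$

**Lemma 3.2** *If $s_i(x)\le2$ for all $i$, then $\Phi\le3\beta^2N$.*

**Proof:** Let $s\le2$, $v>0$, and $\pi=-\phi'(s)=(3-s)/2\ge1/2$. Then

$$\phi(s)+\phi'(s)(v-s)=-\pi^2+3\pi-1-\pi v\le1+\log\pi-\pi v\le-\log v .$$

The first inequality holds because $\log\pi+\pi^2-3\pi+2$ vanishes at $\pi=1$ and has derivative $(2\pi-1)(\pi-1)/\pi$.

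Now fix $y\in C$, take $s=s_i(x)$ and $v=s_i(y)$, and sum over $i$. The linear terms cancel by (4). From (6),

$$\Phi\le-\sum_i\log s_i^\circ(y)\le2M\log2+2\beta^2N\le3\beta^2N.\qquad\square$$

Rescaling one row disturbs the others. The random choice in Step 2 prevents these disturbances from accumulating.

**Lemma 3.3** *With probability at least $1-1/n$, the system remains centered for as long as all the estimates used in the phase have been accurate.*

**Proof:** Let $\Psi=\sum_i\cosh(\lambda d_i)$. Stop the process just before the first use of inaccurate estimates, or just after the system ceases to be centered. If $\|d\|_\infty<2\theta$ before an iteration, Lemma 3.1 gives $\|d\|_\infty\le2.5\theta$ after it, and so $\Psi\le n^2\exp(2.5\lambda\theta)$.

Suppose instead that $2\theta\le\|d\|_\infty\le3\theta$. The iteration is then a rescaling, and we claim that $\Psi$ does not increase in expectation.

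Let $p_i=\frac12\exp(\lambda|\hat s_i-1|)$ for $i\in\mathcal B$ and $p_i=0$ otherwise. Define

$$\hat u_i=p_i\,\mathrm{sign}(\hat s_i-1),\qquad u_i=\sinh(\lambda d_i),\qquad \chi_i=\cosh(\lambda d_i).$$

Since $\lambda h=1/30$, both $|u_i-\hat u_i|$ and $|\chi_i-p_i|$ are at most $0.04p_i+2\exp(\lambda\theta)$. Also $\|p\|\ge\frac13\exp(2\lambda\theta)=\frac13n^{12}\exp(\lambda\theta)$. Hence

$$\|u-\hat u\|\le0.1\|p\|,\qquad \|\chi\|\le2\|p\|.$$

Let $\mathcal K$ and $\mathcal K'$ be the diagonal matrices of the numbers $\kappa_i$ and $\kappa_i'$, with ones outside $\mathcal B$. We use Lemma 3.1(ii) and the inequality $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$ for $|b|\le1$. The expected change in $\Psi$, multiplied by $\|p\|_1$, is at most

$$-\lambda h\,u^T(\mathcal K+P\mathcal K')\hat u+3\lambda^2h^2\,\chi^T(I+P\circ P)\,p ,$$

where $P\circ P$ has entries $P_{ij}^2$.

The matrix $\mathcal K+P\mathcal K'$ is within $0.2$ of $I+P\succeq I$ in norm, and it has norm at most $2.2$. Therefore $u^T(\mathcal K+P\mathcal K')\hat u\ge\|p\|^2/2$. The matrix $P\circ P$ is symmetric and nonnegative with row sums at most one, so $\chi^T(I+P\circ P)p\le4\|p\|^2$. The claim follows because $12\lambda h<1/2$.

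There are at most $n^2$ iterations, so the stopped value of $\Psi$ has expectation at most $2n^4\exp(2.5\lambda\theta)$. An uncentered system has $\Psi\ge\frac12\exp(3\lambda\theta)$. By Markov's inequality, this has probability at most $4n^{-2}$. $\square$

Every rescaling raises a bounded potential. Consequently, at least half of the added rows keep a constant fraction of their weight, and these rows make the determinant grow.

**Lemma 3.4** *Suppose that the system has always been centered and the estimates have always been accurate. Then at most $N/(2h)$ rescalings have occurred. If the phase is complete, then*

$$\det H\ge\exp(-2n)\,(1+\beta^2/8)^{N/2}\det H^\circ,$$

*where $H^\circ$ is the matrix $H$ after Step 0.*

**Proof:** If there have been $R$ rescalings, Lemmas 3.1 and 3.2 give $R\theta h/5\le4\beta^2N$. Thus $Rh\le N/2$.

Let $\bar\sigma_i\ge0$ be the largest value taken by $\sigma_i$. A row with $\bar\sigma_i>1$ has been rescaled more than $1/h$ times. So in a complete phase at least $N/2$ added rows have $\bar\sigma_i\le1$.

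Every frame row also has $\bar\sigma_i\le1$. Indeed, the two functions $s_i^\circ$ of a pair sum to two, and both are positive at each center. Hence $\exp(\sigma_i)=s_i^\circ(x)/s_i(x)\le2/0.97$.

Let $\bar H_j$ be the sum of $\exp(-2\bar\sigma_i)a_i^\circ a_i^{\circ T}$ over the frame rows and the first $j$ added rows. Then $\bar H_0\succeq\exp(-2)H^\circ$, and the final $H$ satisfies $H\succeq\bar H_N$. When the $(j+1)$st cut was added, say as row $i$, the current matrix $H$ was $\succeq\bar H_j$. Therefore $a_i^{\circ T}\bar H_j^{-1}a_i^\circ\ge\beta^2$, and

$$\det\bar H_{j+1}\ge\big(1+\beta^2\exp(-2\bar\sigma_i)\big)\det\bar H_j .$$

Multiplying these inequalities gives the result. $\square$

**Restarting.** After a complete phase we compute $x$ and the diagonal of $P$ exactly, and draw $M$ rows as in Lemma 2.2. The proposed frame consists of $x$ and the vectors $a_i/(6m)$ for the rows drawn. We *accept* it if $0\le s_i(x)\le2$ for all $i$ and its determinant is at least $n^n$ times that of the old frame. Otherwise, or if the phase was abandoned, we start again from the old frame.

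The estimates and test points have not yet been specified. We need only the following property.

**Condition A.** In each phase, conditional on the earlier phases, the following holds with probability at least $1-1/n$. For as long as the system has remained centered, the estimates are accurate and at most $2N$ cuts are discarded.

**Theorem 3.1** *Under Condition A, the method finds a point of $C$ after an expected $O(L/\log n)$ phases and $O(nL)$ oracle calls.*

**Proof:** We first check that an accepted proposal is a frame. Let $y\in C$, so that every $s_i(y)$ is positive. Since $s_i(x)\le2$, (4) gives

$$\sum_is_i(y)\le\sum_i(3-s_i(x))s_i(y)=\sum_i(3-s_i(x))s_i(x)\le9m/4 .$$

Hence $|a_i^T(y-x)|\le3m$, as required.

By Condition A and Lemma 3.3, the hypotheses of Lemma 3.4 hold throughout a phase, with at most $2N$ discards, with probability at least $1-2/n$. The phase then has at most $N+2N+N/(2h)<N/h$ iterations, so it either solves the problem or is complete.

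In the latter case, Lemma 2.2 fails with probability at most $1/n$. The probability of drawing any row with $P_{ii}<m^{-2}$ is at most $M/(mn)\le1/n$. If neither happens, the drawn rows satisfy $\sum a_ia_i^T\succeq H/m^2$. The ratio of the new frame determinant to the old one is then at least

$$(18m^4)^{-n}\exp(-2n)(1+\beta^2/8)^{N/2}\ge n^{-9n}\exp(\beta^2N/18)\ge n^n .$$

So each phase solves the problem or produces an accepted frame with probability at least $1/2$.

Since $C$ contains a ball of radius $\epsilon$, every frame vector has norm at most $1/(2\epsilon)$. The determinant of a frame is therefore at most $(M/\epsilon^2)^n$, and it starts at $2^{-n}$. Thus $O(L/\log n)$ frames can be accepted. Each phase makes $O(n\log n)$ calls. $\square$

## 4 Updating the Center in a Random Subspace

We now satisfy Condition A while computing the center only once in every $D$ iterations, where $D\le\sqrt n$. These $D$ iterations form a *block*. A subscript zero refers to the start of the current block, and the rows present at that time are called *old*. Let

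$$r=C_0\,kD^2\log^3n,\qquad Z=H_0^{-1}A_0^TG. \tag{7}$$

Here $C_0$ is a sufficiently large absolute constant. The matrix $G$ has $r$ columns and independent $N(0,1/r)$ entries, and a separate $G$ is drawn for each block.

Let $J$ be the union of the supports of all the rows rescaled, and all the cuts returned, so far in the block. It is important that discarded cuts are included. Then $|J|\le kD$, the matrix $H-H_0$ is supported on $J\times J$, and

$$\rho:=(g-g_0)-(H-H_0)x_0$$

is supported on $J$. The displacement $\Delta:=x-x_0$ satisfies $H\Delta=\rho$. Writing $K=(H_0^{-1})_{JJ}$ and taking Schur complements, we obtain

$$(H^{-1})_{JJ}=\big(K^{-1}+(H-H_0)_{JJ}\big)^{-1},\qquad \Delta_J=(H^{-1})_{JJ}\,\rho_J,\qquad H_0\Delta=\rho-(H-H_0)\Delta . \tag{8}$$

Thus $K$ determines $x_J$ and the vector $H_0\Delta$, which is supported on $J$. Once the support of a new cut has been added to $J$, these formulas also give the exact quantities needed in Step 3.

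**Random Subspace Update**

**Estimates:** For a row that was added or rescaled in this block, let $\hat s_i=s_i(x)$, which is known from (8). For every other row, let $\hat s_i=s_i(\hat x)$, where $\hat x=x_0+ZZ^TH_0\Delta$.

**Test point:** Let $\tilde x=x_0+Zc$, where $c$ is the solution of least norm to $(Zc)_J=\Delta_J$.

For the analysis we change coordinates so that $H_0$ becomes the identity. Let $a_{i,0}$ be the normal of old row $i$ at the start of the block, and set

$$\bar\Delta=H_0^{1/2}\Delta,\qquad \bar a_i=H_0^{-1/2}a_{i,0},\qquad X=H_0^{1/2}Z,\qquad W=XX^T .$$

Then $\sum_{i\text{ old}}\bar a_i\bar a_i^T=I$. Conditional on the earlier blocks, $X$ has independent $N(0,1/r)$ entries.

For any set $J'$ of coordinates, let $E(J')$ be the span of the vectors $H_0^{-1/2}e_j$ with $j\in J'$. We have $\bar\Delta\in E(J)$, and $\bar a_i\in E(J')$ whenever $J'$ contains the support of row $i$.

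The first lemma shows that, apart from a vector of norm $O(\sqrt D)$, the displacement is a combination of old rows with coefficients of total size $O(D)$.

**Lemma 4.1** *Suppose that the system has remained centered. Let $T$ be the set of old rows rescaled so far in the block. Then*

$$\bar\Delta=\sum_{i\in T}\delta_i\bar a_i+v,\qquad\text{where }\ \sum_{i\in T}|\delta_i|\le16D,\quad \|v\|\le6\sqrt D,\quad v\in E(J).$$

**Proof:** Let $U$ be the set of the other old rows. For each old row, let $\delta_i=\bar a_i^T\bar\Delta$, let $s_{i,0}$ be its slack at the start of the block, and let $\pi_i=-\phi'(s_{i,0})\in[\frac12,2]$.

A row in $U$ contributes exactly $-\pi_i\delta_i+\delta_i^2/4$ to $\Phi-\Phi_0$. There are at most $D$ remaining rows. They contribute at least $-2D$ in total, since $|\phi|\le\frac12$ at centered slacks and the $\sigma_i$ have changed by at most $hD$ in total.

By (4) at the start of the block, $-\sum_U\pi_i\delta_i=\sum_T\pi_i\delta_i$. By Lemma 3.1(iii), $\Phi-\Phi_0\le D$. Hence

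$$\tfrac14\sum_U\delta_i^2+\sum_T\pi_i\delta_i\le3D .$$

The current slack of row $i$ is a positive multiple of $s_{i,0}+\delta_i$, so $\delta_i\ge-2$. This implies $\pi_i\delta_i\ge|\delta_i|/2-5$, and therefore

$$\tfrac14\sum_U\delta_i^2+\tfrac12\sum_T|\delta_i|\le8D .$$

Now $\bar\Delta=\sum_{i\text{ old}}\delta_i\bar a_i$. The vector $v=\sum_U\delta_i\bar a_i$ satisfies $\|v\|^2\le\sum_U\delta_i^2\le32D$. It lies in $E(J)$, because $\bar\Delta$ and the $\bar a_i$ with $i\in T$ do. $\square$

The oracle's answers may depend on $X$, so we need properties of $X$ that hold for all possible answers at once. A *chain* is a sequence of coordinate sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_D$ that gains at most $k$ elements at each step. For a given chain we use the following notation.

- $\Pi_j$ is the orthogonal projector onto $E(J_j)$.
- $F_j=\Pi_j-\Pi_{j-1}$. These are mutually orthogonal projectors of rank at most $k$.
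- For $y\in E(J_{j-1})$, $R_jy$ is the solution of least norm to $\Pi_{j-1}Xc=y$. It exists almost surely.

A *marking* assigns to some of the steps $j$ an old row $i(j)$ supported in $J_{j-1}$. For such a step, $c_j$ is the unit vector in the direction of $R_j\bar a_{i(j)}$.

**Lemma 4.2** *Let $\zeta=h/(22D)$. With probability at least $1-n^{-3}$, the following hold.*

*(i) If $|J'|\le2k\ell$ with $1\le\ell\le D$, then $|y^T(W-I)y'|\le\zeta\sqrt\ell\,\|y\|\|y'\|$ for all $y,y'\in E(J')$.*

*(ii) For every chain and every marking, $\sum_{j\text{ marked}}\|F_jXc_j\|^2\le40\,kD\log n/r$.*

**Proof:** (i) Fix $J'$ with $|J'|=p\ge1$. In an orthonormal basis of $E(J')$, the projection of $X$ is a $p\times r$ Gaussian matrix. Apply Lemma 2.1 with $u^2=12p\log n$. Except with probability $2n^{-6p}$, the form $W-I$ has norm $O(\sqrt{p\log n/r})$ on $E(J')$. Since $h=\Theta(1/\log n)$, this is at most $\zeta\sqrt\ell$ when $p\le2k\ell$ and $C_0$ is large enough. There are at most $n^p$ sets of size $p$, so the total failure probability is $O(n^{-5})$.

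(ii) Fix a chain and a marking. The matrices $F_1X,\dots,F_DX$ are independent, and $c_j$ depends only on the first $j-1$ of them. Given those, $\sqrt r\,F_jXc_j$ is a standard Gaussian vector in the range of $F_j$. So $r$ times the sum has a chi-squared distribution with at most $kD$ degrees of freedom. It exceeds $40kD\log n$ with probability at most $2^{kD/2}n^{-10kD}$. There are at most $((n+1)^k(n^2+1))^D\le n^{5kD}$ marked chains, and a union bound completes the proof. $\square$

The union bounds range over supports and old rows only. This is why the coefficients of the cuts are unrestricted.

**Lemma 4.3** *Suppose that the conclusions of Lemma 4.2 hold and that the system has remained centered. Then the estimates are accurate.*

**Proof:** Only an unchanged old row $i'$ can have an error, and this error is $\bar a_{i'}^T(W-I)\bar\Delta$. Decompose $\bar\Delta$ as in Lemma 4.1. Apply Lemma 4.2(i) with $\ell=1$ to each $\bar a_i$, and with $\ell=D$ to $v$. All the $\bar a_i$ have norm at most one, so the error is at most

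$$16D\cdot\zeta+6\sqrt D\cdot\zeta\sqrt D=h.\qquad\square$$

We do not claim that the test point is accurate for every sparse cut. However, a cut that exposes an error has its support added to $J$, and later test points are exact on those coordinates. Successive errors therefore lie in orthogonal subspaces, which limits how many of them can be large.

**Lemma 4.4** *Under the hypotheses of Lemma 4.3, at most $hD$ cuts are discarded in the block.*

**Proof:** Let $J_j$ be the set $J$ after iteration $j$ of the block. If the block has not reached $D$ iterations, repeat the last set to obtain a chain.

Consider an iteration $j$ at which a cut $w$ is returned. The test point uses $c=R_j\bar\Delta$. Put $\bar w=H_0^{-1/2}w\in E(J_j)$. Since $\Pi_{j-1}Xc=\bar\Delta$, we have

$$w^T(\tilde x-x)=\bar w^T(Xc-\bar\Delta)=(F_j\bar w)^TF_jXc .$$

We claim that $\|F_j\bar w\|\le\|w\|_{H^{-1}}$, where $H$ is the current matrix. The vector $y=H_0^{-1/2}F_j\bar w$ vanishes on $J_{j-1}$, so $y^THy=y^TH_0y=\|F_j\bar w\|^2$. Also $w^Ty=\|F_j\bar w\|^2$. The claim follows from the Cauchy–Schwarz inequality. Consequently, (5) can fail only if

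$$\|F_jXR_j\bar\Delta\|>\beta. \tag{9}$$

On $E(J_{j-1})$ we have $R_j=X^T(\Pi_{j-1}W\Pi_{j-1})^{-1}$, the inverse being taken in that subspace. Lemma 4.2(i) then gives

$$\|R_j\|\le2,\qquad \|F_jXR_j\|\le2\|F_j(W-I)\Pi_{j-1}\|\le2\zeta\sqrt D .$$

The vector $v$ of Lemma 4.1 thus contributes at most $12D\zeta\le\beta/2$ to the left side of (9). So (9) implies that some row $i\in T$ satisfies $\|F_jXR_j\bar a_i\|>\beta/(32D)$. Mark step $j$ with this row. Since $\|R_j\bar a_i\|\le2$, we get

$$\|F_jXc_j\|>\frac{\beta}{64D}.$$

By Lemma 4.2(ii), the number of discarded cuts is at most

$$\Big(\frac{64D}{\beta}\Big)^2\,\frac{40kD\log n}{r}=O\Big(\frac{D}{\log^2n}\Big)\le hD.\qquad\square$$

**Theorem 4.1** *The Random Subspace Update satisfies Condition A.*

**Proof:** A phase has at most $n^2$ blocks, so Lemma 4.2 holds for all of them with probability at least $1-1/n$. Accuracy follows from Lemma 4.3. By Lemma 4.4, the number of discards is at most $hD\,(N/(hD)+2)\le2N$. $\square$

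## 5 Implications For Cutting Plane Algorithms

We now count operations. A phase is allowed $N/h=O(n\log^2n)$ iterations, and costs "per iteration" are averaged over this allowance. By Theorem 3.1, the expected total is $O(nL\log n)$ times the cost per iteration.

Forming $H$ from scratch, inverting it, and restarting take $O(mk^2)+n^{\omega+o(1)}$ operations per phase. This is within all the bounds below.

### 5.1 Exact Centers

The following lemma is the usual lazy update of an inverse (Refs. 12, 13).

**Lemma 5.1** *Let $b\le t\le n$. A representation of $H^{-1}$ can be brought up to date after every $b$ iterations at a cost per iteration of*

$$O(nk)+n^{o(1)}\big(\mathcal M(n,t,b)/b+\mathcal M(n,t,n)/t\big).$$

*It yields an entry of the represented matrix in $O(t)$ operations, and its product with $b$ rows of the system in $O(nkb)+n^{o(1)}\mathcal M(n,t,b)$ operations.*

**Proof:** Store $H^{-1}=Q+UV^T$, where $Q$ is explicit and $U,V$ have $O(t)$ columns. The two query bounds are immediate. In $b$ iterations $H$ changes by $B^T\Gamma B$, where $B$ consists of at most $b$ rows of the system and $\Gamma$ is diagonal. Compute $Y$ and $\Theta$ in (3), and append $-Y\Theta$ to $U$ and $Y$ to $V$. Once there are at least $t$ columns, add $UV^T$ to $Q$ and empty $U$ and $V$. $\square$

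**Theorem 5.1** *Under the assumptions of §2, a point of $C$ can be found with an expected $O(nL)$ oracle calls and an expected $O((n^{2.53}+kn^2\log^2n)L)$ operations.*

**Proof:** Take $\hat s_i=s_i(x)$ and $\tilde x=x$, so that Condition A holds trivially. Use Lemma 5.1 with $b=1$ and $t=n^{0.529}$. Each iteration moves $x$ by a multiple of $H^{-1}a_i$ for the row concerned, and the slacks cost $O(kn\log n)$. Theorem 2.1 and convexity give $\omega(0.529)<2.058$. So the cost per iteration is $n^{1.529+o(1)}+O(kn\log n)$. $\square$

### 5.2 Random Subspaces

The matrices $Z$ are too expensive to compute one at a time, so we prepare them in advance. Divide a phase into *epochs* of $E$ iterations, where $E$ is a multiple of $D$. Three tasks will be accounted for separately.

**(T1)** At each iteration, supply the new entries of $K=(H_0^{-1})_{JJ}$.

**(T2)** Between two blocks, multiply the current $H^{-1}$ by at most $D$ rows of the system.

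**(T3)** At the start of an epoch, multiply $H^{-1}$ by a dense matrix with $Er/D$ columns.

**Lemma 5.2** *The Random Subspace Update can be implemented using (T1), an average of $O(\log n)$ instances of (T2) per block, one instance of (T3) per epoch, and a further*

$$k^3n^{o(1)}\big(nD^2+nDE^{\omega-2}\big)$$

*operations per iteration.*

**Proof:** Within a block, (8) and the least norm problem take $O(|J|^3+|J|^2r)$ operations per iteration. Forming $\hat x$, $\tilde x$, and the estimates takes $O(nr+mk)$. Since $D\le\sqrt n$, all this is $k^3n^{1+o(1)}D^2$.

Number the blocks of an epoch from zero. At the start of the epoch, draw the matrices $G$ for all its blocks, with a row for each of the $2M+N$ possible rows of the system. Rows of $A$ that do not yet exist are treated as zero. Compute $H^{-1}A^TG$ for all these matrices by (T3).

At the start of block $j\ge1$, let $2^p$ be the largest power of two dividing $j$. Bring $H^{-1}A^TG$ up to date for blocks $j,\dots,j+2^p-1$. Each block thus receives exactly the matrix (7). No query or decision depends on its $G$ before the block begins, so the independence used in §4 is preserved.

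The matrices being updated were last current at the start of block $j-2^p$, which was $\ell=2^pD$ iterations earlier. Let $A'$ and $H'$ be the data at that time. Place the stored matrices side by side in $Z'$, and their Gaussian matrices side by side in $G'$. Then

$$H^{-1}A^TG'=Z'+H^{-1}\big[(A-A')^TG'-(H-H')Z'\big].$$

The bracket has the form $B^TS$, where $B$ consists of the at most $\ell$ changed rows. The matrix $S$ is at most $\ell\times(\ell r/D)$, and each entry costs $O(k)$.

We obtain $H^{-1}B^T$ from $\ell/D$ instances of (T2). Multiplying it by $S$ costs

$$O(r/D)\,\mathcal M(n,\ell,\ell)\le kD\,n^{1+o(1)}\ell^{\omega-1}.$$

Each of the $O(\log n)$ values of $p$ occurs at most once in every $\ell$ iterations, and $\ell\le E\le n^{1+o(1)}$. This gives the stated averages. Forming the products $A^TG$ adds $k^2n^{1+o(1)}D$ per iteration.

Finally, the center at the end of a block is $x_0+H^{-1}\rho$. Since $\rho$ is a combination of the changed rows, one more instance of (T2) suffices. $\square$

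**Theorem 5.2** *Under the assumptions of §2, the Random Subspace Update with the representation of Lemma 5.1 finds a point of $C$ with an expected $O(nL)$ oracle calls and an expected $O(k^3n^{2.49}L)$ operations.*

**Proof:** Let $D=n^{0.118}$, let each phase be a single epoch, and use Lemma 5.1 with $b=D$ and $t=n^{0.6075}$. We list the costs per iteration, omitting a factor $k^3n^{o(1)}$.

Since $D\le t^{0.32}$, (2) gives $\mathcal M(n,t,D)/D\le n^{1.4895}$, which covers (T2). Convexity gives $\omega(0.6075)<2.0973$, so $\mathcal M(n,t,n)/t\le n^{1.4898}$. Task (T1) costs $Dt\le n$. Task (T3) and the work in Lemma 5.2 cost

$$nD^2+Dn^{\omega-1}\le n^{1.4896}.$$

The result follows from Theorems 3.1 and 4.1. $\square$

## 6 Block Krylov Solvers

Sparsity has one more use. A product with $H=A^TA$ costs only $O(kn\log n)$ operations, and this allows a cheaper representation of $H^{-1}$. We quote the following result for the positive definite case.

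**Theorem 6.1** *(Ref. 17.) Let $H$ be an $n\times n$ symmetric positive definite matrix, and let $n=ps$. Let $V$ consist of $p$ copies of $I_s$ stacked vertically. Define*

$$\Lambda=\mathrm{diag}(\lambda_1I_s,\dots,\lambda_pI_s),\qquad \tilde H=\Lambda H\Lambda,\qquad \mathcal V=[V,\tilde HV,\dots,\tilde H^{p-1}V].$$

*(i) The matrix $\mathcal V$ is nonsingular for all $(\lambda_1,\dots,\lambda_p)$ outside the zero set of a nonzero polynomial.*

*(ii) The inverse of a nonsingular $n\times n$ block Hankel matrix with $s\times s$ blocks is a difference of two products, each of two block Hankel or block Toeplitz matrices. Their blocks can be computed in $n^{1+o(1)}s^{\omega-1}$ operations.*

**Lemma 6.1** *Let $s\le n$. After $n^{o(1)}(kn^2+ns^{\omega-1})$ operations of preparation, the current $H^{-1}$ can be multiplied by any $n\times\ell$ matrix in*

$$n^{o(1)}\,\frac ns\,\big(kn\ell+\mathcal M(s,s,\ell)\big)$$

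*operations. The preparation succeeds with probability one.*

**Proof:** Border $H$ with an identity matrix so that $s$ divides its order, and draw the $\lambda_j$ uniformly from $[1,2]$. Almost surely,

$$H^{-1}=\Lambda\mathcal V\,(\mathcal V^T\tilde H\mathcal V)^{-1}\,\mathcal V^T\Lambda .$$

The matrix in parentheses is block Hankel. Its blocks $V^T\tilde H^jV$, for $1\le j<2p$, require $O(n)$ products of $H$ with a vector. We invert it by Theorem 6.1(ii).

Multiplying a vector by $\mathcal V^T$, or by $\mathcal V$ using Horner's rule, requires $O(p)$ products with $H$. Each block Hankel or block Toeplitz factor is applied by one multiplication of matrix polynomials of degree $O(p)$. $\square$

We can now prove our main result.

**Theorem 6.2** *Let $C\subseteq[-1,1]^n$ be convex and contain a ball of radius $\epsilon$, and let every cut returned by the oracle have at most $k$ nonzeros. Then a point of $C$ can be found with an expected $O(n\log(n/\epsilon))$ oracle calls and an expected*

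$$O\big(k^3n^{2.43}\log(n/\epsilon)\big)$$

*operations of exact real arithmetic.*

**Proof:** Use the Random Subspace Update with $D=n^{0.152}$, and with $E=t$, where $t$ is a multiple of $D$ of order $n^{0.576}$. We again list costs per iteration, omitting a factor $k^3n^{o(1)}$. The work in Lemma 5.2 is

$$nD^2+nDt^{\omega-2}\le n^{1.367}.$$

*Task (T3).* At the start of each epoch, apply Lemma 6.1 with $s=n^{0.728}$. We have $s^{\omega-1}\le n$, so the preparation costs $n^2/t=n^{1.424}$ per iteration. The number of columns is at least of order $tD$, which is of order $s$. Each column therefore costs $(n/s)(n+s^{\omega-1})$, which is of order $n^{1.272}$. There are $r/D$ columns per iteration, giving $Dn^{1.272}=n^{1.424}$.

*Task (T2).* At the start of each epoch, also apply Lemma 6.1 with $s=t$. Represent later inverses as in Lemma 5.1 with $b=D$, but with this solver in place of the explicit matrix $Q$. At the next epoch we build a new solver instead of adding $UV^T$ to $Q$.

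Since $D\le t^{0.32}$, we have $\mathcal M(t,t,D)=t^{2+o(1)}$. So an instance of (T2), or an update of the representation, costs

$$\frac nt\,(nD+t^2)+nt .$$

There are $O(\log n)$ of these per block on average. The cost per iteration is $n^2/t+nt/D$, which is of order $n^{1.424}$.

*Task (T1).* These solvers do not give single entries cheaply. We therefore also maintain the representation of Lemma 5.1 with $b=n^{0.56}$ and rank parameter $t'=n^{0.8}$. By (2) and Theorem 2.1, it costs

$$n^{0.2+0.8\,\omega(0.7)-0.56}+n^{\omega(0.8)-0.8}\le n^{1.421}.$$

Let $H_*$ be the matrix it represents, and let $B$ consist of the at most $b$ rows changed between its last update and the start of the current block. We round $b$ to a multiple of $D$, so that updates fall between blocks. By (3),

$$H_0^{-1}=H_*^{-1}-Y\Theta Y^T,\qquad Y=H_*^{-1}B^T .$$

We do not form $Y$. The matrix $BY=BH_*^{-1}B^T$ gains at most one row and column per iteration, at a cost of $bt'=n^{1.36}$. From it we recompute $\Theta$ once per block, at a cost of $b^\omega\le n^{1.33}$.

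When a coordinate enters $J$, we compute the corresponding rows of $Y$ and $Y\Theta$ at a cost of $bt'+b^2$. Each new entry of $K$ then costs $t'+b$, and there are $O(k^2D)$ of them per iteration.

Thus the cost per iteration is $k^3n^{1.424+o(1)}$. The result follows from Theorems 3.1 and 4.1. $\square$

## 7 Conclusions

When the cuts are sparse, a cutting plane method can keep the $O(nL)$ bound on oracle calls and still do less work per call than one dense matrix-vector product. For a bounded number of nonzeros per cut, the average is $O(n^{1.43})$ operations in exact arithmetic. The saving beyond $n^{1.5}$ is possible because the test point only has to agree with the center on the coordinates of recently used rows and cuts.

We have not shown that the exponent $2.43$ is optimal, and we do not know whether randomization is necessary. We have also not analyzed rounding errors. Block Krylov matrices can be very badly conditioned, so Theorems 5.1 and 5.2 are the more natural starting points for a bound on bit complexity.
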